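# A Near-Linear Approximation Scheme for Mixed-Integer Difference Constraints and Retiming

Claude

*Autonomous unpublished manuscript*

Leiserson and Saxe showed that $m$ inequalities $x_j-x_i\le a_{ij}$ in $n$ unknowns, some of which must be integers, can be solved in about $mn$ steps. Their algorithm for optimal retiming rests on this result. We give a deterministic algorithm that starts from a solution of the linear relaxation and runs in $\tilde O(m/\varepsilon)$ time. It either reports correctly that the system is unsatisfiable, or satisfies every inequality with each integer unknown within $\varepsilon$ of an integer. Consequently, a circuit with arbitrary gate delays can be retimed to within a factor $1+\varepsilon$ of its optimal clock period in $\tilde O(m/\varepsilon)$ time. For polynomially bounded integer data with total gate delay $T$, we solve minimum-period and minimum-register retiming exactly in $m^{1+o(1)}\sqrt T$ expected time. Under the All-Nodes $k$-Cycle hypothesis, the exponents of $1/\varepsilon$ and $T$ cannot be lowered while the dependence on $m$ stays almost linear. Under the Orthogonal Vectors hypothesis, the exact mixed-integer problem needs $m^{7/6-o(1)}$ time.

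## 1. INTRODUCTION

Systems of inequalities $x_j-x_i\le a_{ij}$ are solved by computing shortest paths, and this can now be done in nearly linear time. For integer weights there are randomized [3] and deterministic [9, 14] algorithms, and for real weights there is a randomized $m^{1+o(1)}$-time algorithm [10]. After the weights are rounded down, the same algorithms handle the case in which all unknowns are integers. The mixed case, introduced by Leiserson and Saxe [12], has not shared in this progress.

PROBLEM MI. *Let $G=(V,V_I,E,a)$ be a directed graph with $n$ vertices, $m$ edges, real edge weights $a_{ij}$, and a set $V_I\subseteq V$ of integer vertices. Find $x$ with $x_j-x_i\le a_{ij}$ for all $(i,j)\in E$ and $x_i\in\mathbf Z$ for all $i\in V_I$, or report that $G$ is unsatisfiable.*

The algorithm of [12] takes $O(mn+n^2\log n)$ time. It was designed for *retiming* [13]. A *circuit* is a directed graph with a delay $d(v)\ge0$ on each gate and an integer number $w(e)\ge0$ of registers on each edge, in which every cycle has a register. A retiming is an integer vector $r$ that leaves $w(e)+r_v-r_u\ge0$ registers on each edge $e=(u,v)$. Its *period* is the largest total delay of a path left without registers. The minimum period can be found in $O(mn\log n)$ time [13].

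The main result of this paper concerns the following nearly integral version of Problem MI.

PROBLEM NI. *Given $G$ and $0<\varepsilon\le1/2$, find $x$ with $x_j-x_i\le a_{ij}$ for all $(i,j)\in E$ and $\lceil x_i\rceil-x_i\le\varepsilon$ for all $i\in V_I$, or report correctly that $G$ is unsatisfiable as an instance of Problem MI.*

Given a solution of the linear relaxation, we solve Problem NI deterministically in $\tilde O(m/\varepsilon)$ time (Theorem 7). This yields a $(1+\varepsilon)$-approximation of the minimum period in $\tilde O(m/\varepsilon)$ time, with no assumption on the delays (Theorem 8). A separate, short argument treats polynomially bounded integer data exactly (Theorem 9). When the delays are bounded integers, it takes $m^{3/2+o(1)}$ expected time.

Leiserson and Saxe conjectured that sparse instances of Problem MI cannot be solved within the $O(mn)$ bound then known for the pure problems. We do not address that particular bound. We do show that the mixed problem is polynomially harder than the pure ones under either of two fine-grained hypotheses (Theorem 11).

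The closest earlier approximation algorithms come within one maximum gate delay of the optimal period [7, 15], which guarantees only a factor of 2. Shenoy and Rudell [17] made the exact algorithms practical. The subcubic all-pairs algorithm of [2] helps on dense graphs, but we know of no earlier truly subquadratic bound for sparse circuits.

When all weights are multiples of $1/N$, the formulation of Conforti, Di Summa, Eisenbrand, and Wolsey [5] turns Problem MI into a pure problem of size $O(mN)$. This does not solve Problem NI quickly. Rounding errors accumulate along paths, so one would need $N$ of order $n/\varepsilon$.

Our algorithm for Problem NI does not round edge weights. It rests on the observation that the weight of a walk, with the rounding at integer vertices included, is additive up to an error of 1. We adapt the scaling scheme of Bernstein, Nanongkai, and Wulff-Nilsen [3] and the padded decomposition of Li [14] to such weights. Their methods of combining subproblems need exact distances, and we replace them by an averaging argument.

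Section 2 defines the weights. Sections 3 and 4 develop substitutes for the Bellman–Ford algorithm and for Dijkstra's algorithm. Section 5 splits a graph and glues the partial solutions, and Section 6 assembles the algorithm. Section 7 treats retiming, and Section 8 gives the lower bounds.

## 2. ROUTES AND REWEIGHTING

Arithmetic operations, including the floor, have unit cost. The notation $\tilde O$ hides powers of $\log n$, and graphs have no isolated vertices. The *volume* of a vertex set is $\mu(X)=\sum_{v\in X}(1+\deg v)$, with degrees taken in $G$. Let $L$ be the larger of $\lceil\lg\mu(V)\rceil$ and a sufficiently large absolute constant, and put

$$C=L^2,\qquad M=2C,\qquad \Lambda=L^{11},\qquad \beta=1+L^{-8},\qquad \xi=\varepsilon/(2L^3).$$

We are given a vector $x^0$ that satisfies all the inequalities. Until the end of Section 6, we assume that $G$ is satisfiable.

A *route* is a walk, possibly without edges, in which some positions occupied by integer vertices are *marked*. Let $a(P)$ be the sum of its edge weights, and let $0\le\eta<1$. If $P$ has no marks, put $a_\eta(P)=a(P)$. Otherwise its marks cut it into walks $P_0,\dots,P_l$, and we put

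$$a_\eta(P)=a(P_0)+\sum_{j=1}^{l-1}\lfloor a(P_j)+\eta\rfloor+a(P_l).$$

This weight is nondecreasing in $\eta$ and is unchanged when the graph and the route are reversed. Subroutes inherit their marks. When two routes are joined, the junction is marked if either of them marks it. An edge considered by itself is an unmarked route. We use three facts.

**(F1)** $|a_\eta(PQ)-a_\eta(P)-a_\eta(Q)|\le1$. The difference is zero if both routes mark the junction or one of them has no marks.

**(F2)** Every solution of Problem MI satisfies $x_v-x_u\le a_\eta(P)$ for every route $P$ from $u$ to $v$. Hence closed routes have nonnegative weight.

**(F3)** Every route can be shortened, without increasing its weight, to a route with the same ends and at most $n$ marks.

The first two facts follow from the definition. For the third, repeatedly delete the closed part between two marks at the same vertex.

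Under a *reweighting* $\pi$, the *reduced weight* of a route from $u$ to $v$ is $a_\eta(P)+\pi(u)-\pi(v)$. We call $\pi$ *proper* on $Y$ if every edge of $G[Y]$ has nonnegative reduced weight.

LEMMA 1. *Suppose that under $\pi$, every route in $G[Y]$ with at most $k$ marks has reduced weight at least $-s$. In $\tilde O(\mu(Y))$ time we can find a proper $\pi'$ with the same property and with $\pi-s\le\pi'\le\pi$.*

*Proof.* Let $\pi'(v)=\min_u(\pi(u)+\operatorname{dist}_{G[Y]}(u,v))$. Dijkstra's algorithm computes it after reweighting by $x^0$. It is proper and obeys the stated bounds. Let $P$ run from $u$ to $v$ with at most $k$ marks, and write $\pi'(u)=\pi(u_0)+a(Q)$ with $Q$ unmarked. By (F1),
$$\pi'(v)\le\pi(v)\le\pi(u_0)+a_\eta(QP)+s=\pi'(u)+a_\eta(P)+s.\qquad\square$$

## 3. RELAXATION IN A NARROW WINDOW

The algorithm of [12] alternates between rounding the integer unknowns and relaxing the edges exhaustively. If all values stay in a window of polylogarithmic width, any number of these rounds can be approximated in nearly linear total time. The tool is an additive, local version of the source-insertion structure of Górkiewicz and Karczmarz [8], for which we give a direct proof.

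LEMMA 2. *Consider a subgraph of $G$ with nonnegative edge lengths, into which sources $(u,y)$ with $y\ge-2L^{15}$ are inserted online. Let $h(v)$ be the minimum of $\Lambda$ and the values $y+\operatorname{dist}(u,v)$ over the sources so far. We can maintain nonincreasing estimates with $h-\xi\le\tilde h\le h$, and list after each insertion a set containing all vertices whose estimates changed. If $Z$ is the final set $\{h<\Lambda\}$, then $N$ insertions take $\tilde O(N+\mu(Z)/\varepsilon)$ time.*

*Proof.* Let $\delta=\xi/L$. For each level $j=0,\dots,L$, store a set $A_j$ of labeled vertices, initially empty. For $v\in A_j$, let $h_j(v)$ be its label. For other $v$, let $h_j(v)=h_{j+1}(v)-\delta$, where $h_{L+1}\equiv\Lambda+\delta$. The estimate is $\tilde h=h_0$.

To insert a batch $I$ of sources at level $j$, run Dijkstra's algorithm from $I$, discarding every tentative label that does not improve $h_j$. Record the improved vertices and their labels in $A_j$. If now $\mu(A_j)>2^j$, *flush* the level: empty it and insert its contents as a batch at level $j+1$. Level $L$ is never flushed. New sources enter at level 0.

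Each $h_j$ satisfies the triangle inequality along edges. Indeed, as long as it does, the pruned search replaces it exactly by its minimum with the distance from $I$, and an empty level inherits the inequality from the next one. Downward induction on $j$ shows that $h_j$ is still at most this minimum when all resulting flushes are complete. Thus the $h_j$ never increase from one insertion to the next, and $h_0\le h$. Every label is the value of an actual walk from a source, so $h_0\ge h-L\delta$, and all labeled vertices lie in $Z$. An estimate changes only at a vertex that is labeled or flushed.

The function $h_{j+1}$ changes only while level $j$ is empty. Hence labels in $A_j$ are less than $h_{j+1}-\delta$, and flushing $v$ from level $j$ lowers $h_{j+1}(v)$ by more than $\delta$. The total volume flushed is therefore $\tilde O(\mu(Z)/\varepsilon)$.

A search at level $j$ costs $\tilde O(|I|+\mu(A_j))$. Either $A_j$ is then flushed, or $\mu(A_j)\le2^j$. For $j\ge1$, the latter bound is less than twice the volume just flushed from level $j-1$. The time bound follows. □

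Now let $\pi$ be proper on $Y$, let $S\subseteq Y$, and let $k$ be a positive integer or $\infty$. Write $b$ and $b'$ for the reduced weights with parameters $\eta$ and $\eta+\xi<1$. The next algorithm applies Lemma 2 to the reduced edge weights of $G[Y]$.

ALGORITHM WR *(Window relaxation).*

```
WR1. foreach u ∈ S do insert (u, 0);
WR2. repeat k times, or until a round inserts nothing,
WR3.     foreach integer vertex i with h̃(i) < Λ − 1 do
             x_i ← ⌊π(i) + h̃(i) + η + ξ⌋;
WR4.     foreach i whose x_i is new or has decreased do
             insert (i, x_i − π(i));
WR5. compute h exactly on Z = {h < Λ} by a truncated Dijkstra search;
```

Line WR3 needs to examine only vertices whose estimates have changed. We say that the vertices of $Z$ are *reached*.

LEMMA 3. *Suppose every route in $G[Y]$ with at most $k$ marks has $b\ge-s$, where $0\le s\le L^{15}$. Then Algorithm WR takes $\tilde O(\mu(Z)/\varepsilon)$ time, and the following hold for routes in $G[Y]$.*

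1. *Each reached $v$ has $h(v)\ge b(P)-1$ for some route $P$ from $S$ to $v$ with at most $k$ marks.*
2. *If $P$ runs from $S$ to $v$ with at most $k$ marks, and all its prefixes have $b'\le\Lambda-4$, then $h(v)\le b'(P)+1$.*
3. *Let $k=\infty$ and $S=Y$. Then $-s-1\le h\le0$, and $\hat x=\pi+h$ is proper. Moreover, $\hat x_i\le x_i\le\hat x_i+\eta+\xi$ at integer vertices, and $\hat x_v-\hat x_u\le a_{\eta+\xi}(P)+1$ for every route $P$ from $u$ to $v$.*

*Proof.* For a route $P$ from $u$, define $f_\eta(P)$ by starting with the value $\pi(u)$, adding the edge weights in order, and replacing the current value $y$ by $\lfloor y+\eta\rfloor$ at each mark. The value is an integer after each mark, so
$$|f_\eta(P)-\pi(u)-a_\eta(P)|\le1.\tag{1}$$
Whenever line WR3 assigns $x_i$, we have $h(i)<\Lambda$ and
$$\lfloor\pi(i)+h(i)+\eta\rfloor\le x_i\le\lfloor\pi(i)+h(i)+\eta+\xi\rfloor.\tag{2}$$

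By induction and the left side of (2), a value assigned in round $j$ is at least $f_\eta(P)$ for some route $P$ from $S$ to $i$ with at most $j$ marks. With (1), this proves part 1. It also shows that inserted values lie in $[-s-1,\Lambda]$. Each reached vertex is therefore inserted $\tilde O(1)$ times, and Lemma 2 gives the running time.

For part 2, let $P^j$ be the prefix ending at the $j$th mark, say at vertex $i$. We claim that $x_i\le f_{\eta+\xi}(P^j)$ after round $j$. By induction, $\pi(i)+h(i)$ at the start of that round is at most the value just before the $j$th rounding. By (1), $h(i)\le b'(P^j)+2\le\Lambda-2$. Thus line WR3 applies, and the right side of (2) proves the claim. Appending the last segment of $P$ and using (1) gives part 2.

In part 3, the bounds on $h$ follow from part 1 and line WR1, and $\hat x$ is proper because $h$ is a distance function. At termination, $\hat x_i\le x_i\le\lfloor\hat x_i+\eta+\xi\rfloor$ at every integer vertex. Hence $x_j-x_i\le\lfloor a(Q)+\eta+\xi\rfloor$ for every walk $Q$ between integer vertices $i$ and $j$. Sum these inequalities along $P$. The initial segment contributes an excess of at most 1, and the final segment contributes none. □

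## 4. DIJKSTRA'S ALGORITHM FOR ROUTES

To handle values spread over a long range, we slide the window. From now on $k$ is finite unless stated otherwise, and a route is *short* if it has at most $k$ marks. Keep the notation of Section 3, and suppose that short routes in $G[Y]$ have $b\ge-s$, where $0\le s\le M$. The input is a function $g_0:Y\to\mathbf R\cup\{\infty\}$, given by a list of its finite values.

ALGORITHM DR *(Dijkstra's algorithm for routes).*

```
DR1. g ← ⌈g_0⌉;
DR2. foreach finite value τ taken by g, in increasing order, do
DR3.     S ← {v : g(v) = τ};
DR4.     run Algorithm WR from S on Y_τ = {v ∈ Y : g(v) ≥ τ − 3M};
DR5.     foreach reached v do
             g(v) ← min(g(v), τ + ⌈h(v) + s⌉ + 3);
DR6.     foreach edge e = (u, v) of G[Y] with u ∈ S do
             g(v) ← min(g(v), τ + ⌈b(e) + s⌉ + 3);
```

By Lemma 3, every value assigned while $\tau$ is scanned exceeds $\tau$. Values at most $\tau$ are therefore final.

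LEMMA 4. *The final function $g$ has the following properties, for routes in $G[Y]$.*

1. *If $g(v)$ is finite, then $g(v)\ge g_0(u)+b(Q)$ for some route $Q$ from some $u$ to $v$.*
2. *Every short route $P$ from $u$ to $v$ satisfies $g(v)\le g(u)+\beta(b'(P)+s+6)$.*
3. *Let $Z_\tau$ consist of all vertices reached while values at most $\tau$ are scanned. Then $\{g\le\tau\}\subseteq Z_\tau\subseteq\{g\le\tau+2\Lambda\}$, and these scans take $\tilde O(\mu(Z_\tau)/\varepsilon)$ time.*

*Proof.* Each assigned value is at least $\tau+b(P)+2$ for some route $P$ from $S$. Part 1 follows by induction and (F1).

A vertex reached at $\tau$ has $g\ge\tau-3M$ beforehand and $g\le\tau+\Lambda+M+4$ afterward. It is thus reached for only $O(\Lambda)$ integers $\tau$. This proves part 3.

For part 2, let $\tau=g(u)$ be finite, and use induction on the number of edges of $P$.

Suppose first that $P$ contains a vertex $z\notin Y_\tau$. The suffix from $z$ has $b'$-weight at most $b'(P)+s+1$. Apply the induction hypothesis to it, and use $g(z)<\tau-3M\le\tau-\beta(s+1)$.

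Now suppose that $P$ lies in $Y_\tau$. If all its prefixes have $b'\le\Lambda-4$, then Lemma 3 and line DR5 give $g(v)\le\tau+b'(P)+s+5$.

Otherwise write $P=P_1P_2$, where $P_1$ is the first prefix with $b'>\Lambda-4$, ending at $z$. Apply the preceding case to $P_1$ without its last edge, and line DR6 to that edge. We obtain $g(z)\le\tau+b'(P_1)+2s+11$. Since $b'(P_2)\le b'(P)-b'(P_1)+1$, the induction hypothesis for $P_2$ gives
$$g(v)\le\tau+\beta(b'(P)+s+6)+\bigl[2s+13-(\beta-1)(\Lambda-4)\bigr].$$
The bracket is at most $4L^2+14-L^3<0$. □

Part 2 says that $g/\beta$ satisfies a triangle inequality with no multiplicative loss. Approximate distances with this stronger property are used in a similar way by Rozhoň et al. [16].

## 5. SPLITTING AND GLUING

Fix $k$, $\eta$, and a proper reweighting $\varphi$ of $V$. For a route from $u$ to $v$ and $0\le t\le C$, write
$$b_t(P)=a_{\eta+t\xi}(P)+\varphi(u)-\varphi(v).$$
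Throughout this section, we assume that $\eta+C\xi<1$ and that every short route has $b_0\ge-M$.

A function $\psi$ is *$t$-valid* on $X$ if
$$\psi(v)-\psi(u)\le b_t(P)+t$$
for all short routes in $G[X]$. Validity is preserved by averaging and by increasing $t$. Our goal is a $C$-valid function on $V$, which will halve the bound $M$.

A set $X$ has *depth at most $D$* if all routes in $G[X]$, short or not, have $b_0\ge-D$. In the next two lemmas, $X$ has depth at most $D$, where $D>L^{15}$. Put $\Delta=D/L^3$, so that $\Delta\ge2\Lambda$.

A *ramp* on $X$ is a function $\rho:X\to[0,\Delta]$ such that
$$\rho(v)-\rho(u)\le2(b_1(P)+3M)$$
for all short routes in $G[X]$. Its *sides* are the overlapping sets $\{\rho<\Delta\}$ and $\{\rho>0\}$. The following lemma adapts Li's decomposition [14].

LEMMA 5. *In $\tilde O(\mu(X)/\varepsilon)$ time we can split $X$ into the sides of a ramp, and possibly split one side again by a second ramp, so that the following hold. Each resulting piece has volume at most $\frac34\mu(X)$ or depth at most $D/2$. The volumes of the pieces sum to at most $(1+2/L)\mu(X)$.*

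*Proof.* To grow a *forward ball* in $Y\subseteq X$ from a nonempty seed set, run Algorithm DR with $\pi=\varphi$ and $s=M$. Let $g_0$ be zero on the seeds and infinite elsewhere. For $r=0,2\Delta,4\Delta,\dots$, scan the values up to $r+\Delta$, and stop when
$$\mu(Z_{r+\Delta})\le(1+1/L)\,\mu(\{g\le r\}).$$
By Lemma 4, each failure multiplies the volume of $\{g\le r\}$ by more than $1+1/L$. There are at most $L^2$ failures, so $r+\Delta\le3D/L$.

The *core* of the ball is $U=\{g\le r\}$, and its *profile* is $\sigma=\min(\Delta,\max(0,g-r))$. Lemma 4 gives these properties:

- Growing the ball takes $\tilde O(\mu(U)/\varepsilon)$ time, and $\mu(\{\sigma<\Delta\})\le(1+1/L)\mu(U)$.
- Each vertex with $\sigma<\Delta$ ends a route from a seed with $b_0\le3D/L$.
- Short routes in $G[Y]$ satisfy $\sigma(v)-\sigma(u)\le\beta(b_1(P)+M+6)$.

*Backward balls* are grown in the reversed graph with reweighting $-\varphi$. If $\rho$ is a ramp there, then $\Delta-\rho$ is a ramp in $G$ with the same two sides.

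Start with $U^+=U^-=\emptyset$. While both sets have volume less than $\mu(X)/4$, choose a vertex $z\in X$ outside both. Grow a forward ball from $z$ in $X-U^+$ and a backward ball from $z$ in $X-U^-$, alternating their elementary steps. As soon as one finishes with a core of volume at most $\mu(X)/4$, add that core to $U^+$ or $U^-$, respectively, and abandon the other ball. The time is charged to the added core. If both cores are larger, leave the loop. There are two outcomes.

*One set, say $U^+$, attains volume $\mu(X)/4$.* Its volume is then at most $\mu(X)/2$. Let $U_1,U_2,\dots$ be its cores in order. The profile $\sigma_i$ is defined on $Y_i=X-\bigcup_{j<i}U_j$. Let $\rho(v)$ be the minimum of the profiles defined at $v$.

Consider a short route $P$ from $u$ to $v$ in $G[X]$, with $\rho(u)=\sigma_i(u)$. If $P$ lies in $Y_i$, the ramp inequality is immediate. Otherwise, let $j$ be the least index such that $P$ meets $U_j$. Then $P$ lies in $Y_j$, and its suffix from a vertex of $U_j$ gives
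$$\rho(v)\le\sigma_j(v)\le\beta(b_1(P)+2M+7).$$
Thus $\rho$ is a ramp. One side is $X-U^+$, and the other has volume at most $(1+1/L)\mu(U^+)$, as required.

*Both cores grown from $z$ have volume greater than $\mu(X)/4$.* Use them as seeds for a new forward ball and a new backward ball in all of $X$, with profiles $\sigma^+$ and $\sigma^-$. Split $X$ by $\sigma^+$, and split the side $\{\sigma^+<\Delta\}$ by $\Delta-\sigma^-$. Each overlap has volume at most $\mu(X)/L$. Two of the three pieces miss a large core, so they have volume at most $\frac34\mu(X)$.

Every vertex of the third piece has routes from $z$ and to $z$ with $b_0\le6D/L+1$. Any route in this piece can therefore be closed through $z$. By (F1) and (F2), the piece has depth at most $12D/L+4\le D/2$. □

The next lemma is the heart of the algorithm. Valid functions on the two sides may disagree by an amount of order $D$, yet they can be combined at only a constant cost in $t$.

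LEMMA 6. *Let $A=\{\rho<\Delta\}$ and $B=\{\rho>0\}$ be the sides of a ramp on $X$, and let $t\le C-300$. Suppose $\psi_A$ and $\psi_B$ are $t$-valid on $A$ and $B$, with absolute values at most $2D$. In $\tilde O(\mu(X)/\varepsilon)$ time we can find a $(t+300)$-valid function on $X$ with absolute value at most $2D$.*

*Proof.* Put $q=L^6$, $\gamma=D/L^7$, $\zeta=2D/q$, and $\lambda=L^{-2}$. By Lemma 1, we may assume for $Y\in\{A,B\}$ that $\varphi+\psi_Y$ is proper on $Y$ and $|\psi_Y|\le3D$.

*Step 1: making a given function valid on one side.* Let $-2D\le y\le0$. Run Algorithm DR on $Y$ with reweighting $\varphi+\psi_Y$, parameter $\eta+t\xi$, bound $s=t$, and $g_0=y-\psi_Y$. Put $z=\psi_Y+g/\beta$. By part 2 of Lemma 4, short routes in $G[Y]$ satisfy
$$z(v)-z(u)\le b_{t+1}(P)+t+6,$$
so $z$ is $(t+6)$-valid on $Y$.

We have $\psi_Y+g\le y+1$. By part 1 of Lemma 4, each $v$ has a route $Q$ in $G[Y]$ from some $u$ with $\psi_Y(v)+g(v)\ge y(u)+b_0(Q)$. Hence $|g|\le6D$, and $z$ differs from $\psi_Y+g$ by at most $6D/L^8$. Therefore
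$$y(u)+b_0(Q)-\gamma\le z(v)\le y(v)+\gamma.\tag{3}$$

*Step 2: making the sides nearly agree.* Let $y_0=0$ on $X$. For $j=1,\dots,q$, apply Step 1 to $y_{j-1}$ on both sides, obtaining $z_j^A$ and $z_j^B$. Let $y_j(v)$ be the least of

- the value $y_{j-1}(v)$,
- the values $z_j^A(v)$ and $z_j^B(v)$, where defined, and
- the values $y_{j-1}(u)+b_0(e)$ over edges $e=(u,v)$ of $G[X]$.

By induction, (3), and (F1), we have $y_j(v)\ge b_0(Q)-j(\gamma+1)$ for some route $Q$ in $G[X]$ ending at $v$. Thus $-3D/2\le y_j\le0$, and Step 1 always applies. We do not need the sequence to converge. Instead, we form the averages
$$\bar y=\frac1q\sum_{j=0}^{q-1}y_j,\qquad \bar\psi_Y=\frac1q\sum_{j=1}^{q}z_j^Y.$$
Each $\bar\psi_Y$ is $(t+6)$-valid. The average of $y_1,\dots,y_q$ is at least $\bar y-\zeta$, and $y_j\le z_j^Y\le y_{j-1}+\gamma$. It follows that
$$|\bar\psi_Y-\bar y|\le\zeta\ \text{ on }Y,\qquad \bar y(v)-\bar y(u)\le b_0(e)+\zeta\ \text{ for edges }e=(u,v)\text{ of }G[X].\tag{4}$$

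*Step 3: estimating $\bar y$ along a route.* Write $b=b_{t+6}$. Fix a short route $P$ from $u$ to $v$ in $G[X]$, and put $\ell=b(P)+6M>0$. Every subroute has weight at most $b(P)+2M+2$. Consequently, $\rho$ rises by at most $2\ell$ from any position of $P$ to any later one.

A *crossing* is a subroute from a vertex with $\rho=0$ to a vertex with $\rho=\Delta$. Its weight is at least $\Delta/2-3M$. If $P$ has $N$ nonoverlapping crossings, then
$$b(P)\ge N(\Delta/2-3M)-(N+1)M-2N,$$
and so $N\le4\ell/\Delta$.

Cut $P$ from left to right into *blocks*. Each block is a maximal subroute lying in one side, followed by the next edge if there is one. Every block but the last contains a vertex outside $A$ and a vertex outside $B$, so two consecutive such blocks contain a crossing. Hence there are at most $2+8\ell/\Delta$ blocks. By (4), validity, and (F1), each block contributes an error of at most $3\zeta+t+9\le4\zeta$. Thus
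$$\bar y(v)-\bar y(u)\le b(P)+8\zeta+32\zeta\ell/\Delta.\tag{5}$$

*Step 4: gluing.* Define
$$\Phi=\min\{\bar\psi_A+\lambda(\rho-\Delta/2),\ \bar\psi_B\},$$
omitting a term where it is undefined. Note that $\zeta=(2/L)\lambda\Delta$. We claim that
$$\Phi(v)-\Phi(u)\le b(P)+t+6+21\lambda\ell.\tag{6}$$

Suppose that $\ell>\Delta/20$. Since $|\Phi-\bar y|\le\zeta+\lambda\Delta/2$, inequality (5) bounds the left side of (6) by $b(P)+232\zeta\ell/\Delta+20\lambda\ell$, which suffices.

Now suppose that $\ell\le\Delta/20$, so that $\rho$ never rises by more than $\Delta/10$ along $P$. There are three cases.

- *The first term attains $\Phi(u)$.* Then $\rho(u)\le0.6\Delta$ by (4), so $P$ lies in $A$. The validity of $\bar\psi_A$ and the bound $\rho(v)-\rho(u)\le2\ell$ give (6).
- *The second term attains $\Phi(u)$, and $P$ lies in $B$.* The validity of $\bar\psi_B$ gives (6).
- *The second term attains $\Phi(u)$, and $P$ leaves $B$.* Then $\rho(v)\le\Delta/10$. By (4) and (5), $\Phi(v)-\Phi(u)\le b(P)+12\zeta-0.4\lambda\Delta\le b(P)$.

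Since $\lambda M=2$, the right side of (6) equals $(1+21\lambda)b(P)+t+258$. Therefore $\Phi/(1+21\lambda)$ is $(t+300)$-valid. Its absolute value is at most $3D/2+\zeta+\lambda\Delta/2\le2D$. The running time is dominated by $2q$ calls to Algorithm DR. □

## 6. A NEAR-LINEAR ALGORITHM FOR PROBLEM NI

In the setting of Section 5, the following procedure $\mathit{Solve}(X,D)$ finds a valid function of absolute value at most $2D$ on a set $X$ of depth at most $D$.

- If $D\le L^{15}$, run Algorithm WR with $S=Y=X$, $\pi=\varphi$, and no limit on the number of rounds. Return $h$, which is 1-valid by part 3 of Lemma 3.
- Otherwise, split $X$ by Lemma 5. Solve each nonempty piece recursively, with parameter $D$ if its volume is at most $\frac34\mu(X)$ and with $D/2$ if not. Combine the results by one or two applications of Lemma 6.

Suppose $k\ge2$. By (F3), any route can be shortened and then cut at its marks into at most $n$ short routes. Hence $V$ has depth at most $nM$.

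Each recursive call shrinks the volume by a factor $3/4$ or halves $D$, so the recursion for $\mathit{Solve}(V,nM)$ has height at most $5L$. Its result is $(1+3000L)$-valid, and hence $C$-valid. The total volume at any level is at most $(1+2/L)^{5L}\mu(V)=O(m)$, so the call takes $\tilde O(m/\varepsilon)$ time.

ALGORITHM N *(Nearly integral solution).*

```
N1. φ ← x⁰;  k ← 2;  η ← 0;
N2. while k < n do
N3.     φ ← φ + Solve(V, nM);  η ← η + Cξ;
N4.     make φ proper by Lemma 1;
N5.     k ← 2k − 1;
N6. run Algorithm WR with S = Y = V, π = φ, and unlimited rounds;
N7. return φ + h;
```

The loop maintains the assumption of Section 5. Initially, routes with at most two marks have reduced weight at least $-1$. After line N4, routes with at most $k$ marks have reduced weight at least $-C$. A route with more than $k$ but at most $2k-1$ marks splits at its $k$th mark into two such routes, with no error. Its reduced weight is therefore at least $-2C=-M$.

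The loop ends after at most $L$ iterations, with $\eta+\xi\le(L^3+1)\xi\le\varepsilon$. Now $k\ge n$, so $V$ has depth at most $M$ by (F3). Part 3 of Lemma 3 shows that the returned vector solves Problem NI.

It remains to remove the assumption that $G$ is satisfiable. We run the algorithm under the time bound just proved and check its output. If a step cannot be executed, the time runs out, or the check fails, then $G$ is unsatisfiable. This establishes our main result.

THEOREM 7. *Given a solution of the linear relaxation, Problem NI with arbitrary real weights can be solved deterministically in $\tilde O(m/\varepsilon)$ time.*

The relaxation is a shortest-paths problem. For integer weights at least $-W$, Li's deterministic algorithm [14] finds shortest paths or a negative cycle in $O((m+n\log\log n)\log(nW)\log^3n)$ time. Weights with a common denominator can be scaled to integers. For real weights, one can use the randomized $m^{1+o(1)}$-time algorithm of [10].

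## 7. APPLICATIONS TO RETIMING

### Arbitrary Delays

THEOREM 8. *For any circuit with nonnegative real delays and any $0<\varepsilon\le1/2$, a retiming whose period is at most $1+\varepsilon$ times the minimum can be found deterministically in $\tilde O(m/\varepsilon)$ time.*

*Proof.* If $\varepsilon<1/n$, use the exact algorithm of [13]. Otherwise, let $c^*$ be the minimum period. It lies between the largest delay $d_{\max}$, which we may assume is positive, and $nd_{\max}$.

To test a period $c\ge d_{\max}$, let $\delta(v)$ be $d(v)/c$ rounded down to a multiple of $1/\lceil n/\varepsilon\rceil$. Following [13], introduce integer unknowns $r_v$ and real unknowns $R_v$. For each gate $v$ and each edge $e=(u,v)$, require
$$r_v-R_v\le-\delta(v),\quad R_v-r_v\le1,\quad r_u-r_v\le w(e),\quad R_u-R_v\le w(e)-\delta(v).\tag{7}$$
All weights are at least $-1$, so [14] solves the relaxation, or finds it infeasible, in $\tilde O(m)$ time. We then apply Theorem 7.

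If $c\ge c^*$, then (7) is satisfiable. Indeed, take an optimal retiming $r$, and let $R_v-r_v$ be the largest $\delta$-sum of a register-free path ending at $v$.

Conversely, let $(r,R)$ solve Problem NI for (7), and put $r'=\lceil r\rceil$. This is a retiming, because the $w(e)$ are integers. Suppose it leaves the path $v_0,\dots,v_l$ without registers. Summing the last inequality of (7) along the path gives
$$\sum_{j=1}^{l}\delta(v_j)\le(R_{v_l}-r'_{v_l})-(R_{v_0}-r'_{v_0})\le1-\delta(v_0)+\varepsilon.$$
The path has at most $n$ gates, so its true delay is at most $(1+2\varepsilon)c$.

A failed test proves $c<c^*$. Binary search over the values $d_{\max}(1+\varepsilon)^j$ therefore finds a successful $c\le(1+\varepsilon)c^*$ in $O(\log n)$ tests. Running the procedure with $\varepsilon/4$ in place of $\varepsilon$ completes the proof. □

### Integer Delays

The exact formulation in [13] for minimizing registers can have $\Theta(n^2)$ constraints. We shrink it in two ways. For small periods we use an expansion in the manner of [5], and for large periods we use the sampling idea of Ullman and Yannakakis [18].

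THEOREM 9. *Suppose that delays and register counts are polynomially bounded integers, and let $T\ge1$ be the sum of all gate delays. A retiming of minimum period can be found in $\tilde O(m\sqrt T)$ expected time. For a given $c$, a retiming that minimizes the total number of registers on the edges, subject to having period at most $c$, can be found or shown not to exist in $m^{1+o(1)}\sqrt T$ expected time.*

*Proof.* We may assume that $c$ is an integer with $d_{\max}\le c\le T$. We describe the retimings of period at most $c$ by a system of difference constraints in integer unknowns, of expected size $\tilde O(m\sqrt T)$. The system always includes $r_u-r_v\le w(e)$ for each edge.

*Case 1: $c\le\sqrt T$.* Add unknowns $z_{v,j}$ for $0\le j\le c+1$. For all gates $v$, edges $e=(u,v)$, and indices $j$, require
$$z_{v,d(v)}\ge r_v+1,\qquad z_{v,c+1}\le r_v,\qquad z_{v,\min(j+d(v),\,c+1)}\ge z_{u,j}-w(e).$$
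A retiming of period at most $c$ extends to a solution: let $z_{v,j}=r_v+1$ if some register-free path of delay at least $j$ ends at $v$, and let $z_{v,j}=r_v$ otherwise. Conversely, chaining the constraints along a register-free path of delay greater than $c$ would give $r_v\ge r_v+1$ at its last gate.

*Case 2: $c>\sqrt T$.* Call a path from $u$ to $v$ *critical* if it has the fewest registers, $W(u,v)$, and subject to this the largest delay, $D(u,v)$. Make each gate $z$ a *hub* independently with probability $\min(1,4d(z)\ln n/c)$. The expected number of hubs is $\tilde O(\sqrt T)$. The critical paths to and from a hub are shortest paths for the lengths $(T+1)w(e)-d(v)$, so they can be found in $\tilde O(m)$ time.

For each hub $z$, require
$$r_u-r_v\le W(u,z)+W(z,v)-1\quad\text{whenever}\quad D(u,z)+D(z,v)-d(z)>c.\tag{8}$$
Each such constraint is necessary, since it says that a certain walk of delay greater than $c$ keeps a register.

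The constraints for one hub can be expressed by $O(n)$ inequalities. List the gates $v_1,v_2,\dots$ reachable from $z$ in order of increasing $D(z,v_j)$. Add unknowns $y_1\le y_2\le\cdots$ with $y_j\le r_{v_j}+W(z,v_j)$. For each $u$, require $r_u-W(u,z)+1\le y_j$ for the first $j$, if any, to which (8) applies.

Fix one critical path for each pair with $D(u,v)>c$. Each of these paths misses all hubs with probability at most $n^{-4}$. With probability at least $1-n^{-2}$, they all contain hubs, and then the system implies $r_u-r_v<W(u,v)$ for all these pairs. This excludes every register-free path of delay greater than $c$, because its ends would satisfy $W(u,v)=r_u-r_v$ and $D(u,v)>c$.

In either case, [14] solves the system in $\tilde O(m\sqrt T)$ expected time, and binary search on $c$ finds the minimum period. The number of registers is an affine function of $r$, so minimizing it is the dual of a minimum-cost flow problem with polynomially bounded integer data. Such a problem on $m'$ edges is solved in $m'^{\,1+o(1)}$ time [4], and shortest paths in the residual graph give an integral optimal $r$.

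Every constraint used is necessary. A report of infeasibility is therefore correct, and so is any answer whose period is at most $c$. We check the period in linear time and resample the hubs if the check fails. □

## 8. LOWER BOUNDS AND CONCLUSIONS

We reduce from two problems. In *All-Nodes $k$-Cycle*, a directed graph has parts $V_1,\dots,V_k$, with edges only from each part to the cyclically next one. The question is whether every vertex of $V_1$ lies on a $k$-cycle. It is conjectured in [1] that no $\delta>0$ permits $O(m^{2-\delta})$ time on sparse graphs for all $k$.

In *Orthogonal Vectors*, we ask whether two lists of $N$ vectors in $\{0,1\}^f$ contain an orthogonal pair, one from each list. The hypothesis is that no $\delta>0$ permits $N^{2-\delta}f^{O(1)}$ time. It follows from the Strong Exponential Time Hypothesis [19]. Other hypotheses of this kind have recently been refuted [2], so we state our results as reductions, which hold unconditionally.

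PROBLEM PP *(Paired paths). Given an acyclic graph with nonnegative integer gate delays, pairs $(s_i,t_i)$, and integers $\theta_i\ge0$ for $1\le i\le p$, decide whether every $i$ has a path from $s_i$ to $t_i$ of delay at least $\theta_i$.*

LEMMA 10. *Let the integer $K$ exceed all path delays and thresholds, and put $c=(p+2)K$. By adding $O(p)$ edges and gates, with integer delays at most $c$, we obtain a circuit that can be retimed to period at most $c$ if and only if the answer to Problem PP is no.*

*Proof.* Add gates $u_i$, $v_i$, and $z_i$ with delays $iK$, $c+1-iK-\theta_i$, and $c$. The edges $u_i\to s_i$, $v_i\to z_i$, and $z_i\to u_{i+1}$ (for $i<p$) carry one register each. The edges $t_i\to v_i$ and $z_p\to u_1$, like the original edges, carry none.

If the answer is yes, the required paths lie on a closed walk with $3p-1$ registers, and retiming preserves this number. But each of its $3p$ sections between consecutive new gates has delay greater than $c$ and needs a register.

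Suppose instead that pair $l$ fails. Let $r=1$ on $u_i$ for $i\le l$ and on $v_i,z_i$ for $i<l$, and let $r=0$ elsewhere. Every edge at a gate $z_i$ now has a register. A register-free path containing at most one new gate has delay at most $c$. Any other runs from some $u_i$ to some $v_j$ with $i\le l\le j$. If its interior has delay $y$, its total delay is $c+1+(i-j)K+y-\theta_j$. This is at most $c$ when $i<j$, because $y<K$. It is also at most $c$ when $i=j=l$, because $y<\theta_l$. □

THEOREM 11. *Let $\delta>0$. Each of the following would solve All-Nodes $k$-Cycle for all $k$ in $O(m^{2-\delta'})$ time, with $\delta'>0$ independent of $k$:*

1. *an $m^{1+o(1)}\varepsilon^{\delta-1}$-time algorithm for Problem NI or for $(1+\varepsilon)$-approximate retiming;*
2. *an $O(m^{2-\delta})$-time algorithm for Problem MI, or an $m^{1+o(1)}T^{1/2-\delta}$-time algorithm for deciding whether a given period is achievable;*
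3. *an $O(m^{3/2-\delta})$-time algorithm for that decision problem when all delays are 1 or 2.*

*Moreover, an $O(m^{7/6-\delta})$-time algorithm for Problem MI or for exact minimum-period retiming would solve Orthogonal Vectors in $N^{2-\delta'}f^{O(1)}$ time for some $\delta'>0$. All instances used have polynomially bounded integer data, after scaling by a polynomially bounded common denominator.*

*Proof.* System (7) with the unrounded values $d(v)/c$ reduces the decision problem for period $c$ to Problem MI. The proof of Theorem 8 reduces approximate retiming to Problem NI. It therefore suffices to treat retiming.

*Parts 1 and 2.* Split each vertex of $V_1$ into a source $s_i$ and a sink $t_i$. Apply Lemma 10 with all delays and thresholds zero and $K=1$. Then $c=O(m)$ and $T=O(m^2)$. Periods are integers, so an approximation with $\varepsilon=1/(c+1)$ decides the instance.

*Part 3.* Use the same layered graph with unit delays. Take $c\ge3$ of the pairs and index them modulo $c$. With delays 1 and 2, period $c$ is achievable exactly when there are integer start times $S$ such that
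$$S(v)\ge S(u)+d(u)-cw(e)$$
on all edges, and no gate of delay 2 starts at a time congruent to $-1$ modulo $c$. In one direction, take $r=\lfloor S/c\rfloor$. In the other, let $S(v)$ be $cr_v$ plus the largest register-free delay preceding $v$.

Join $t_j$ to $s_{j+1}$ by a chain of $O(c)$ gates, measuring delay offsets from the start of the source layer. The chain ends at an offset $Hc-1$, with $H$ an integer, and its last edge carries $H$ registers. All its gates have delay 1, except for two of delay 2. These start at offsets $o$ and $o+c-1$, where $o\equiv-1-j\pmod c$.

Say that a gate in layer $i\in\{0,\dots,k\}$ has *phase* $x$ if it starts at time $x+i$. When $t_j$ has phase $x$, the earliest phase allowed for $s_{j+1}$ is the nondecreasing function
$$F_j(x)=\begin{cases}x+1&\text{if }x\equiv j\pmod c,\\ x&\text{if }x\equiv j+1\pmod c,\\ x-1&\text{otherwise.}\end{cases}$$
If every pair is connected, then $S(s_j)\ge x$ with $x\equiv j$ implies $S(s_{j+1})\ge x+1$. This can be repeated forever, so no start times exist.

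If pair $l$ is disconnected, give phase $l$ to the gates reachable from $s_l$ in the layered graph, and phase $l-1$ to its other gates. Start the chain gates as early as possible. All constraints hold, since $F_l(l-1)=l-2$, $F_{l-1}(l)=l$, and $F_j(l)=l-1$ for the other $j$.

The circuit has size $O(m+c^2)$. Divide the pairs into $O(\sqrt m)$ groups, each of size at least 3 and $O(\sqrt m)$, and test each group. This proves part 3.

*Orthogonal Vectors.* We combine the alternating directions of Hesse [11] with convex edge costs of the kind used by Coppersmith and Elkin [6]. Assume that no vector is zero, and let $q=\lceil(2N)^{2/7}\rceil$. Coordinates $x,y$ range over the integers in $[0,3q^2)$, and steps $i,j$ range over the integers in $[0,q)$.

Create gates $P(l,x,y)$ of delay zero for $0\le l\le q$. For $l<q$, create a *junction* $(l,x,y)$ with

- entrances $i$ of delay $q^2-i^2$, each fed by $P(l,x-i,y)$;
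- exits $j$ of delay $q^2-j^2$, each feeding $P(l+1,x,y+j)$;
- $f$ coordinate gates of delay zero.

Edges to nonexistent gates are omitted. Each entrance and exit is labeled by a vector. An entrance feeds the coordinate gates at which its vector is 1, and an exit is fed by those at which its vector is 1. Thus an entrance reaches an exit of its junction exactly when their vectors are not orthogonal.

Divide each list into groups of at most $q$ vectors. There are at most $q^5$ pairs of groups. Assign each pair its own junction with $q^2\le x,y<2q^2$, using one group to label entrances and the other to label exits. All remaining labels are the all-ones vector.

For all $x,y<2q^2$ and $i,j<q$, pair $P(0,x,y)$ with $P(q,x+qi,y+qj)$, and set the threshold to $2q^3-q(i^2+j^2)$. By strict convexity, a path between these gates meets the threshold exactly when it uses entrance $i$ and exit $j$ at every junction. Every entrance–exit combination of every assigned junction lies on one of these straight trajectories. The answer to Problem PP is therefore yes exactly when there is no orthogonal pair. The instance has size $O(q^6f)=O(N^{12/7}f)$, and Lemma 10 completes the reduction. □

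The pure real and pure integer versions of these instances are solvable in nearly linear time. Under either hypothesis, then, mixing the two kinds of unknowns costs a polynomial factor, and Theorem 7 shows that this cost disappears at any fixed accuracy.

Two questions remain. The logarithmic factors in Algorithm N are far too large for practical use, and a simpler gluing step would be valuable. We also do not know whether the number of registers can be minimized in nearly linear time for arbitrary real delays when the period may be exceeded by a factor $1+\varepsilon$.
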